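# A Fractional Small-Gain Theorem for Dynamic Watermarking of Networked Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking lets a controller check its sensor by secretly randomizing its actions. We study when this protection survives the weak interconnection of $N$ finite Markov decision processes whose controllers randomize independently. The attacker has unlimited memory, sees every state and writes every report. We assume that coupling creates no new transitions and that the node model is *auditable*, as almost every transition kernel is. For each such model and each watermark whose action probabilities are bounded below, there is an exponent $s>0$ with the following property. If the $s$-th powers of the coupling gains have small row sums, local tests detect within $O(\log N)$ steps any attack that falsifies a fixed fraction of some node's reports. No exponent works for all auditable models. On explicit supply networks with arbitrarily small total coupling, an attacker falsifies a constant fraction of all reports for $e^{\Omega(N)}$ steps, while the law of everything the controllers ever observe changes arbitrarily little. Consequently, a decay profile for the gains permits scalable detection for all auditable models, at sufficiently weak coupling, if and only if it decays faster than every power.

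## I. Introduction

Vehicle fleets, sensor networks and power grids consist of many small control loops that influence one another. Each loop depends on sensor reports that an attacker may replace. In dynamic watermarking, the controller randomizes its actions and tests whether the reports respond as the plant would.

Tang, Song and Gupta [1] brought this defense to finite Markov decision processes (MDPs). They proposed distributed watermarks for networked controllers as a route to scalability. The hope behind this proposal is that security composes: if each loop is secure and the loops interact weakly, then the network should be secure, with guarantees that barely depend on its size.

For stability and ergodicity, weak interaction usually means that the influences on each node have a small sum [10]. We show that this condition is insufficient for watermarking, and we find one that replaces it.

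### A. Related Work

Watermarking was introduced against replay attacks in [2]. For several classes of linear systems, [3] proved that an attack passing the watermark tests adds zero average distortion power. A test for networked linear systems was given in [4], and centralized and decentralized detectors for interconnected systems were compared in [5].

For a single finite MDP, [1] bounds the delay and the false alarm rate of a CUSUM test. Its attacker is stationary and remembers two states. Its delay bound is finite only if the attack changes the observed transition frequencies. Observation attacks in reinforcement learning are studied in [6], [7], and covert attacks on the actuator of an MDP in [8], [9]. We know of no earlier watermarking guarantee for coupled MDPs that tracks the network size and holds against arbitrary sensor attacks.

The proofs borrow several ideas. Lemma 1 is a garbling argument in the manner of Blackwell [11]. The duality between undetectable deviations and scores is familiar from contract theory [12]. Fractional moments are used as in the localization proof of Aizenman and Molchanov [13]. The attack rescales uniform variables much as posterior matching does [14], and Appendix G adapts Toom's contour argument [15].

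### B. Contribution of the Paper

We consider auditable nodes, coupling that creates no new transitions, and independent watermarks with action probabilities bounded below. Let $\kappa_{ij}$ be the influence of node $j$ on node $i$.

1. If $\max_i\sum_j\kappa_{ij}^s$ is small, a distributed detector has detection time $O(\log N)$ against all sensor attacks (Theorem 3). The exponent $s$ and the threshold depend on the node model and the watermark. The order $\log N$ cannot be improved in general.
2. For every $s\in(0,1)$ and every watermark strength $\beta<1$, we construct a node model whose ring networks can be attacked for exponential time once $\sum_j\kappa_{ij}^s$ is large, even if $\sum_j\kappa_{ij}$ is tiny (Theorem 6). The attack defeats every detector, including a centralized one.
3. The decay profiles that are safe for all auditable models are exactly the superpolynomial ones (Theorem 7).

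### C. Outline

Section II gives the model and Section III the detector. Section IV describes the supply network and the attack on it. Section V derives the criterion for scalability, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

Each node has finite state and action sets $\mathcal X$ and $\mathcal A$, of sizes $n\ge2$ and $m\ge2$. Superscripts index nodes and subscripts index time, so $X_t=(X_t^1,\dots,X_t^N)$. The least positive entry of a kernel $R$ is $R_{\min}$, and $\mathbf 1\{\cdot\}$ is an indicator.

## II. Problem Formulation

An isolated node, called the *plant*, has transition kernel $R(x'|x,a)$. In the network, given the past and the current actions, the next states are independent with
$$X^i_{t+1}\sim R_i(\cdot\,|X_t,A^i_t).$$
The *gains* are
$$\kappa_{ii}=\max|R_i(x'|\mathbf x,a)-R(x'|x^i,a)|,\qquad \kappa_{ij}=\max|R_i(x'|\mathbf x,a)-R_i(x'|\bar{\mathbf x},a)|\quad(j\ne i).$$
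The maxima run over all arguments, with $\mathbf x,\bar{\mathbf x}\in\mathcal X^N$ differing only in coordinate $j$.

**Assumption 1.** If $R(x'|x^i,a)=0$, then $R_i(x'|\mathbf x,a)=0$.

The controllers receive reports $Y_t\in\mathcal X^N$. Without an attack, $Y_t=X_t$.

**Assumption 2.** Given the past, the actions $A^i_t$ are independent. Their laws $\gamma^i_t$ are known functions of $Y_0,\dots,Y_t$, and $\gamma^i_t(a)\ge\gamma_{\min}>0$ for all $a$.

We call such a policy a *distributed watermark*. An example is the mixture $(1-\beta)\gamma^*+\beta\nu$ of [1], used at every node, where $\gamma^*$ is the nominal policy, $\beta>0$, and $\nu$ has full support.

### A. The Attack Model

**Assumption 3.** The report $Y_t$ is an arbitrary function of $X_0,\dots,X_t$ and a private random seed.

The attacker knows the kernels and the policies, but learns about the realized actions only through the states. Write $\Lambda^i_t=\mathbf 1\{Y^i_t\neq X^i_t\}$. Let $\mathcal G_t$ be the $\sigma$-field generated by the seed, the states up to time $t$ and the actions before time $t$.

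### B. Hypothesis Testing and Detection Time

The *observations* are the reports and actions of all nodes. A test of length $T$ decides from $(Y_0,A_0,\dots,A_{T-1},Y_T)$ whether to raise an alarm. Let $0<\rho\le1$ and $0<\alpha\le1/4$. The test is *$(\rho,\alpha)$-sound* if, for every initial state, its false alarm probability is at most $\alpha$ and every attack satisfies
$$\mathbb P\Big(\text{no alarm and }\max_i\sum_{t=1}^T\Lambda^i_t\ge\rho T\Big)\le\alpha .$$
The *detection time* $\mathrm{DT}(\rho,\alpha)$ is the least $T_0$ such that sound tests exist for all lengths $T\ge T_0$.

### C. Auditable Plants

Some plants cannot be protected even in isolation, for instance a plant whose states are i.i.d. whatever the actions. We therefore need a condition on $R$.

In an *audit of depth $d$ from $y$*, one isolated plant is driven by independent uniform actions $A_0,\dots,A_{d-1}$. The attacker chooses $X_0$, possibly at random, reports $Y_0=y$, and continues as in Assumption 3. The attack *passes* if the word
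$$W=(Y_0,A_0,Y_1,\dots,A_{d-1},Y_d)$$
has the same law as for a truthfully reported plant started at $y$.

**Definition.** The plant is *auditable* if there are a depth $d\geq1$ and a state $y^*$, reachable from every state, with the following property. Whenever $X_0=y$ almost surely or $y=y^*$, every passing attack has $Y_1=X_1$ almost surely.

Thus an exact imitation cannot start to lie, and it must stop lying after it reports $y^*$. For a given depth, this can be checked by linear programming.

**Lemma 1.** Lebesgue-almost every kernel $R$ is auditable, with $d=1$.

*Proof:* See Appendix A. ∎

## III. Distributed Detection for Dynamic Watermarking

The audit yields a score that each node can compute during normal operation.

**Lemma 2.** Let $R$ be auditable, let Assumptions 1–3 hold, and let $\kappa_{ii}\le R_{\min}/2$ for all $i$. There are a constant $C\ge1$, depending only on $R$ and $\gamma_{\min}$, and scores $Z^i_t\in[-C,C]$ with these properties.

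1. $Z^i_t$ is computed at time $t+d$ from the actions and action laws of node $i$, and from the reports of $i$ and of the nodes $j$ with $\kappa_{ij}>0$.
2. Without an attack, $\mathbb E[Z^i_t|\mathcal G_t]=0$.
3. Under every attack, $\mathbb E[\xi^i_t|\mathcal G_t]\le0$, where
$$\xi^i_t=\Lambda^i_{t+1}-Z^i_t-C\,\mathbf 1\{Y^i_t\ne y^*\}\Lambda^i_t-C\sum_{r=0}^d\sum_j\kappa_{ij}\Lambda^j_{t+r}.\tag{1}$$

*Proof:* See Appendix B. ∎

Inequality 3 lets the probability of a lie grow by a factor $C$ per step, without affecting the score, until $y^*$ is reported. It also lets lies pass between nodes. The detector tracks both effects with a weight $q^i_t$ at each node.

Let $\Gamma_{ij}$ be the supremum of $\prod_{l=1}^k\sqrt{\kappa_{i_{l-1}i_l}}$ over all walks $i=i_0,\dots,i_k=j$ with $k\ge1$. Put $\lambda=4C$ and fix $\eta\in(0,1)$. Starting from $q^i_0=1$, define
$$h^i_t=\max\Big\{\eta,\ \max_j\Gamma_{ij}q^j_t\Big\},\qquad q^i_{t+1}=\min\Big\{1,\ \max\big\{h^i_t,\ \lambda\mathbf 1\{Y^i_t\ne y^*\}q^i_t\big\}\Big\}.\tag{2}$$
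Node $i$ raises an alarm if
$$S_i=\sum_{t=0}^{T-d}\Big(\frac{Z^i_t}{q^i_{t+1}}+C\,\mathbf 1\{q^i_{t+1}=1\}\Big)>\frac{\rho T}4.\tag{3}$$

### A. Performance Bounds on Delay and False Alarm

**Theorem 3 (fractional small gain).** For every auditable $R$ and every $\gamma_{\min}>0$ there are $s,\varepsilon_0,C_1>0$ such that the following holds. Suppose that Assumptions 1–3 hold and
$$\max_i\sum_j\kappa_{ij}^{\,s}\le\varepsilon_0.\tag{4}$$
Then the test (3), with a choice of $\eta$ that does not depend on $N$, is $(\rho,\alpha)$-sound for all $T\geq C_1\rho^{-2-1/s}\log(N/\alpha)$. In particular,
$$\mathrm{DT}(\rho,\alpha)\le \big\lceil C_1\,\rho^{-2-1/s}\log(N/\alpha)\big\rceil .$$

*Proof:* See Appendix C. ∎

No node discloses its actions. The proof also shows that each node needs the weights of only $O(1/\rho)$ other nodes.

The proof holds conditionally on any past, so the test can be restarted on consecutive windows of length $T$. The mean time between false alarms is then at least $T/\alpha$. If, in every window after its onset, an attack falsifies a fraction $\rho$ of some node's reports, its mean delay is at most $T+T/(1-\alpha)\le 3T$.

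The logarithm is needed even without coupling. Let $R$ be strictly positive, and let each controller use only its own reports. Let the attacker pick one node uniformly and falsify all of its reports after time $0$. The likelihood ratio for that node is at most $R_{\min}^{-T}$. By independence, the $\chi^2$ divergence of all the observations is at most $R_{\min}^{-T}/N$. Soundness requires total variation at least $1/2$, hence $\chi^2\geq1$, hence $T\ge\log N/\log(1/R_{\min})$.

## IV. Application of Dynamic Watermarking to a Supply Network

We now show that no fixed exponent, and in particular not $s=1$, can be used in (4) for all auditable plants.

### A. System Model

Fix an integer $G\ge2$ and put $K=4G-1$. A node alternates between observing a demand and supplying it. The actions are $0,\dots,K$. The *demand states* are $D_0,\dots,D_K$, where $D_k$ has demand $k$, together with a second state $D'_K$ of demand $K$. The *balance states* are $B_e$ for $-K\le e\le K$. A node in $B_e$ with $e>0$ is *short*. The transitions are as follows.

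- From demand $k$, supplying $a$ leads to $B_{k-a}$.
- From $B_e$ with $e\le0$, the next state is uniform on $D_0,\dots,D_K$.
- From $B_e$ with $0<e<K$, the next state is $D_K$.
- From $B_K$, the next state is $D'_K$ if $a=0$, and $D_K$ otherwise.

The nominal policy supplies the reported demand. It is optimal when a visit to $B_e$ costs $|e|$.

**Lemma 4.** This plant is auditable, with $y^*=B_K$ and $d=6$.

*Proof:* See Appendix D. ∎

Place $N>2\Delta$ nodes on a ring, and call two distinct nodes *neighbors* if their distance is at most $\Delta$. Unmet demand spills over to neighbors with weight $\theta>0$, where $2\Delta\theta\le1/4$. Precisely, a node in a balance state next has demand $K$ with probability
$$p_i(\mathbf x)=\begin{cases}1,& x^i\text{ is short},\\ \theta\cdot\#\{\text{short neighbors of }i\},&\text{otherwise},\end{cases}$$
and has a uniform demand with the remaining probability. The state $D'_K$ still arises only from $B_K$ under action $0$.

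Assumption 1 holds. We have $\kappa_{ii}\le2\Delta\theta$ and $\kappa_{ij}\le\theta$ for neighbors, and all other gains vanish. Every node starts in $B_0$, truthfully reported. *Round* $\tau$ runs from time $2\tau$ to time $2\tau+2$.

### B. Attack Scheme

For $u\in[0,1)$, let
$$F_p(u)=\min\Big\{K,\Big\lfloor\frac{(K+1)u}{1-p}\Big\rfloor\Big\}\quad(p<1),\qquad F_1(u)=K .$$
The true demand in round $\tau$ can be written as $F_{p_i(X_{2\tau})}(U^i_\tau)$, where the $U^i_\tau$ are independent uniform variables, independent of the controllers' randomization. We may treat these variables as known to the attacker. Indeed, he obtains the same joint law by drawing each one uniformly among the values that produce the demand he sees.

For each node he keeps a number $w\in[0,1]$ and a bit $H$, both initially zero. The bit marks a concealed shortage, and $w$ will be its probability given the observations. A node is *saturated* if $w=1$. In round $\tau$ he does the following at each node $i$, with $U=U^i_\tau$ and $p=p_i(Y_{2\tau})$.

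1. Set $V=(1-w)U$ if $H=0$, and $V=1-w+wU$ if $H=1$.
2. Report $D_k$, where $k=F_p(V)$. As the only exception, report $D'_K$ if the last report was $B_K$ and the last action was $0$.
3. After the controller supplies $a$, report $B_{k-a}$.
4. Let $v=\max\{w,\theta\}$ if some neighbor was saturated at the start of the round, and $v=w$ otherwise. If $a=k<K$, update to
$$w'=\min\{1,(k+1)v\},\qquad H'=\mathbf 1\Big\{\frac{(K+1)V}{1-p}\ge(1-v)(k+1)\Big\}.\tag{5}$$
Otherwise set $w'=H'=0$.

To start the attack he *seeds* node 1 at the beginning of a round. He replaces its $w$ by a small $w_0\in(0,1)$ and its $H$ by a fresh Bernoulli$(w_0)$ bit. If such a bit ever equals 1, he gives up and reports truthfully.

**Lemma 5.** Suppose that the attacker seeds at most $J$ times, at rounds determined by the past reports. Then the attack satisfies Assumption 3. It can be coupled with an unattacked network so that, with probability at least $1-Jw_0$, both of the following hold forever:

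- the two networks produce the same observations;
- every saturated node is truly short while it is reported to be in $B_0$.

*Proof:* See Appendix E. ∎

### C. Results and Discussion

**Theorem 6.** Let $s,\beta\in(0,1)$, and choose $G$ with $G^s\ge4/(1-\beta)$. For every $\delta\in(0,1)$ there is $C_2$ such that the following holds whenever
$$2\Delta\theta\le1/4\qquad\text{and}\qquad\Delta\theta^s\ge C_2 .$$
There are $\rho,c,C_3>0$, independent of $N$, such that every distributed watermark that always supplies the reported demand with probability at least $1-\beta$ admits an attack with these properties.

1. The laws of the entire infinite sequence of observations, with and without the attack, are within $\delta$ in total variation.
2. With probability at least $1-\delta$,
$$\sum_{i=1}^N\sum_{t=1}^T\Lambda^i_t\ge\rho NT\qquad\text{for all }T\in[C_3N,\ e^{cN}].$$

If $\delta\le1/8$, it follows that $\mathrm{DT}(\rho,\alpha)\ge e^{cN}$ for all $\alpha\le1/4$ and all large $N$.

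*Proof:* See Appendix F. ∎

Take $\Delta=\lceil C_2\theta^{-s}\rceil$ and let $\theta\to0$. The plant stays fixed, while $\sum_j\kappa_{ij}^{s'}\to0$ for every $s'>s$. So the total coupling can be arbitrarily small.

The mechanism is visible in (5). A concealed shortage of probability $w$ raises the true demand, which lets the attacker understate demands without changing their law. The controller then undersupplies, and $w$ is multiplied by $k+1$. A spillover $\theta$ therefore grows to certainty in about $\log_G(1/\theta)$ favorable rounds, which happens with probability at least of order $\theta^s$. Thus one saturated node saturates at least of order $\Delta\theta^s$ others on average, although its direct physical influence is only of order $\Delta\theta$.

## V. A Criterion for Scalability

A *profile* is a nonincreasing sequence $f(1),f(2),\ldots\ge0$ with $\sum_kf(k)\le1$. A network is *$\varepsilon f$-coupled* if it satisfies Assumption 1 and, for each $i$, we have $\kappa_{ii}\le\varepsilon$ and the $k$-th largest of the gains $\kappa_{ij}$, $j\ne i$, is at most $\varepsilon f(k)$.

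**Theorem 7.** For every profile $f$, the following are equivalent.

(a) $f(k)=O(k^{-u})$ for every $u>0$.

(b) For every auditable plant and every $\gamma_{\min}>0$ there is $\varepsilon>0$ such that, for all $\rho$ and $\alpha$, we have $\mathrm{DT}(\rho,\alpha)=O(\log N)$, uniformly over $\varepsilon f$-coupled networks and over watermarks satisfying Assumption 2.

(c) Statement (b) holds with $e^{o(N)}$ in place of $O(\log N)$.

*Proof:* Under (a), $\sum_kf(k)^s$ is finite for every $s>0$. Since $\sum_j\kappa_{ij}^s\le\varepsilon^s\big(1+\sum_kf(k)^s\big)$, Theorem 3 gives (b). Clearly (b) implies (c).

Suppose that (a) fails. Then, for some $u\ge1$, we have $f(k)\ge k^{-u}$ for infinitely many $k$. Apply Theorem 6 with $s=1/(2u)$, $\beta=1/2$ and $\delta=1/8$. Use the watermark that mixes the nominal and uniform policies equally. Given $\varepsilon\le1/4$ and such a $k$, put $\Delta=\lfloor k/2\rfloor$ and $\theta=\varepsilon f(k)$. Then $2\Delta\theta\le\varepsilon kf(k)\le\varepsilon$, so the rings are $\varepsilon f$-coupled. Moreover,
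$$\Delta\theta^s\ge\lfloor k/2\rfloor\,\varepsilon^sk^{-1/2}\ge C_2$$
for large $k$. Hence (c) fails. ∎

## VI. Conclusion

For auditable plants with independent watermarks, detection scales under a small-gain condition on fractional powers of the gains. At sufficiently weak coupling, bounded-degree and exponentially decaying profiles are safe for every auditable plant. No polynomially decaying profile is.

Two questions remain open. The plants in Theorem 6 are special, and we have not shown that the same failure occurs on an open set of kernels. Theorem 6 also does not cover coordinated watermarks, in which all controllers leave the nominal policy together.

## Appendix A: Proof of Lemma 1

For strictly positive $R$, let
$$\psi(x,x')=\frac{R(x'|x,\cdot)}{\sum_aR(x'|x,a)}$$
be the posterior law of a uniform action after the transition $x\to x'$. If $\psi(x,x')=\psi(y,y')$, then for two fixed actions $a\ne b$,
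$$R(x'|x,a)R(y'|y,b)=R(x'|x,b)R(y'|y,a).$$
When $x'\ne y'$, this polynomial identity fails for the kernel in which $a$ always leads to $x'$ and $b$ always leads to $y'$. So it holds only on a null set. Hence, for almost every $R$, equality of $\psi(x,x')$ and $\psi(y,y')$ implies $x'=y'$.

Let $I(x)=\mathbb E\|\psi(x,X_1)\|_2^2$ for the plant started at $x$ under a uniform action, and let $y^*$ maximize $I$. Consider a passing attack of depth 1. Given $X_0$, $X_1$ and the seed, $A_0$ has law $\psi(X_0,X_1)$. Given $Y_1$, it has law $\psi(y,Y_1)$. Therefore $\psi(y,Y_1)=\mathbb E[\psi(X_0,X_1)|Y_1]$, and
$$\mathbb E\|\psi(X_0,X_1)-\psi(y,Y_1)\|_2^2=\mathbb E I(X_0)-I(y).$$
The right side is nonpositive if $X_0=y$ or $y=y^*$. In both cases $X_1=Y_1$ almost surely. ∎

## Appendix B: Proof of Lemma 2

*The isolated plant.* Fix $y$. Every attack in an audit is a mixture of finitely many pure attacks, each consisting of an initial state and a deterministic reporting rule. Maximize $\mathbb P(X_1\ne Y_1)$ over the mixtures that pass and satisfy $\mathbf 1\{y\ne y^*\}\mathbb P(X_0\ne y)\le0$. This linear program is feasible, and its value is zero by auditability.

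By duality, there are multipliers $z(W)$ for the constraints on the law of $W$, and $C_0\ge0$ for the last constraint, such that every attack satisfies
$$\mathbb P(X_1\ne Y_1)\le\mathbb E z(W)+C_0\mathbf 1\{y\ne y^*\}\mathbb P(X_0\ne y).\tag{6}$$
Here we have shifted $z$ to have mean zero under truthful reporting. Since $W$ contains $y$, one function $z$ and one constant $C_0$ serve all $y$.

*The network.* Let $g_i(\mathbf x,a,x')=R(x'|x^i,a)/R_i(x'|\mathbf x,a)$ if the numerator is positive, and $g_i=1$ otherwise. Since $\kappa_{ii}\le R_{\min}/2$, we have $2/3\le g_i\le2$ and $|g_i-1|\le2\kappa_{ii}/R_{\min}$. So changing $(x^i,x')$ changes $g_i$ by at most $4\kappa_{ii}/R_{\min}$. Changing $x^j$, for $j\ne i$, changes it by at most $4\kappa_{ij}/R_{\min}$. Define
$$\mathcal L(X)=\prod_{r=t}^{t+d-1}\frac{g_i(X_r,A^i_r,X^i_{r+1})}{m\,\gamma^i_r(A^i_r)},$$
and define $\mathcal L(Y)$ by putting reports in place of states in $g_i$. Every factor lies between $2/(3m)$ and $2/(m\gamma_{\min})$. Thus $\mathcal L(X)\ge c_0:=(2/(3m))^d$, and
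$$|\mathcal L(X)-\mathcal L(Y)|\le C'\sum_{r=0}^d\sum_j\kappa_{ij}\Lambda^j_{t+r},\tag{7}$$
where $C'$ depends only on $R$ and $\gamma_{\min}$. Set
$$Z^i_t=c_0^{-1}\mathcal L(Y)\,z(W^i_t),\qquad W^i_t=(Y^i_t,A^i_t,\dots,Y^i_{t+d}).$$
Property 1 is immediate.

Condition on $\mathcal G_t$ and reweight the law by $\mathcal L(X)$. The kernels $R$ and $R_i$ have the same support. So for $d$ steps the reweighting gives node $i$ uniform actions and the kernel $R$, and it leaves all other transition rules unchanged. The other nodes, their controllers and the attacker depend on node $i$ only through its states. Under the new law they together form an attack in an audit from $Y^i_t$, with initial state $X^i_t$.

Without an attack this audit is truthful, which gives property 2. In general, (6) gives
$$c_0\,\mathbb E[\Lambda^i_{t+1}|\mathcal G_t]\le\mathbb E[\mathcal L(X)\Lambda^i_{t+1}|\mathcal G_t]\le\mathbb E[\mathcal L(X)z(W^i_t)|\mathcal G_t]+C_0\mathbf 1\{Y^i_t\ne y^*\}\Lambda^i_t .$$
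Dividing by $c_0$ and applying (7) gives property 3 for large enough $C$. ∎

## Appendix C: Proof of Theorem 3

*Constants.* Put $\mu=(\gamma_{\min}R_{\min}/2)^n$. Choose $s\in(0,1/2]$ so small that
$$\lambda^{2sn}(1-\mu/2)\le1-\mu/4 .$$
This also gives $\lambda^{2sn}\le2$. Set
$$\varepsilon_0=\min\Big\{\frac{R_{\min}}2,\ \frac\mu4,\ \frac1{4C(d+1)\lambda^d}\Big\},\qquad \eta^{2s}=\frac{\mu\rho}{128\,C}.$$
Condition (4) implies $\kappa_{ii}\le R_{\min}/2$ and $\sum_j\sqrt{\kappa_{ij}}\le\varepsilon_0$. Summing over walks gives
$$\sum_j\Gamma_{ij}^{2s}\le\sum_{k\ge1}\varepsilon_0^k\le\mu/2.\tag{8}$$
Only nodes with $\Gamma_{ij}>\eta$ affect $h^i_t$. By (8) there are at most $\eta^{-2s}=O(1/\rho)$ of them.

We use the Azuma–Hoeffding inequality [16] in the following form. Suppose that $|\chi_t|\le b$, that $\chi_t$ is $\mathcal G_{t+l}$-measurable, and that $\mathbb E[\chi_t|\mathcal G_t]\le0$. Splitting the times into residue classes modulo $l$ shows that a sum of at most $T$ such terms satisfies
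$$\mathbb P\Big(\sum_t\chi_t\ge uT\Big)\le l\exp\Big(-\frac{u^2T}{2l^2b^2}\Big).\tag{9}$$

*The weights.* By (2), $\eta\le h^i_t\le q^i_{t+1}\le1$. Since $\Gamma_{ij}\Gamma_{jk}\le\Gamma_{ik}$, we have $\Gamma_{ij}h^j_t\le h^i_t$. Together with $q^j_{t+1}\le\max\{h^j_t,\lambda q^j_t\}$, this yields
$$h^i_{t+1}\le\lambda h^i_t.\tag{10}$$
Consequently, for $0\le r\le d$,
$$\sqrt{\kappa_{ij}}\,q^j_{t+r}\le h^i_{t+r}\le\lambda^dq^i_{t+1}.\tag{11}$$
If $Y^i_t\ne y^*$, then either $q^i_{t+1}=1$ or $q^i_{t+1}\ge4Cq^i_t$. Hence
$$\frac{C\,\mathbf 1\{Y^i_t\ne y^*\}\Lambda^i_t}{q^i_{t+1}}\le\frac{\Lambda^i_t}{4q^i_t}+C\,\mathbf 1\{q^i_{t+1}=1\}.\tag{12}$$

*Missed detection.* Define
$$\ell_i=\sum_{t=0}^T\frac{\Lambda^i_t}{q^i_t},\qquad \ell=\max_i\ell_i,\qquad \Xi_i=\sum_{t=0}^{T-d}\frac{\xi^i_t}{q^i_{t+1}}.$$
No node has more than $\ell$ false reports. Divide (1) by $q^i_{t+1}$ and sum over $0\le t\le T-d$. By (11), the coupling terms total at most $C(d+1)\lambda^d\varepsilon_0\ell\le\ell/4$. With (12), we obtain
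$$\ell_i-d/\eta\le\Xi_i+S_i+\ell/2 .$$
If there is no alarm, taking the maximum over $i$ gives
$$\ell\le\rho T/2+2\max_i\Xi_i+2d/\eta .$$

The weight $q^i_{t+1}$ is $\mathcal G_t$-measurable, and $|\xi^i_t|\le4C$. So (9) applies to $\Xi_i$ with $l=d$ and $b=4C/\eta$. Suppose that
$$T\ge C''(\rho\eta)^{-2}\log(N/\alpha),\tag{13}$$
with $C''$ large in terms of $R$ and $\gamma_{\min}$. A union bound gives $\max_i\Xi_i+d/\eta<\rho T/4$ with probability at least $1-\alpha$. On that event, the absence of an alarm implies $\ell<\rho T$.

*False alarm.* Assume that there is no attack. Let $E^i_t$ be the event that node $i$ avoids $y^*$ at times $t,\dots,t+n-1$. From every state, some path reaches $y^*$ in at most $n-1$ steps. Each of its steps has conditional probability at least $\gamma_{\min}R_{\min}/2$. Thus $\mathbb P(E^i_t|\mathcal G_t)\le1-\mu$.

Iterating (2) and using (10) gives $q^i_{t+n}\le\lambda^n\max\{h^i_t,\,q^i_t\mathbf 1\{E^i_t\}\}$. Therefore
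$$\mathbb E[(q^i_{t+n})^{2s}|\mathcal G_t]\le\lambda^{2sn}\Big[(1-\mu)(q^i_t)^{2s}+\eta^{2s}+\sum_j\Gamma_{ij}^{2s}(q^j_t)^{2s}\Big].\tag{14}$$
Let $Q=\max_i\sum_{t=0}^T(q^i_t)^{2s}$. Let $\Xi'_i$ be the sum over $0\le t\le T-n$ of $(q^i_{t+n})^{2s}-\mathbb E[(q^i_{t+n})^{2s}|\mathcal G_t]$. Summing (14), and using (8) and the choice of $s$, we get
$$Q\le n+(1-\mu/4)Q+2\eta^{2s}T+\max_i\Xi'_i .$$
By the choice of $\eta$, this rearranges to
$$CQ\le\frac{\rho T}{16}+\frac{4C}{\mu}\Big(n+\max_i\Xi'_i\Big).$$

The indicator terms in (3) total at most $CQ$, and the other terms have conditional mean zero. Enlarge $C''$ if necessary. Then (9) and (13) show that, with probability at least $1-\alpha$, we have $CQ\le\rho T/8$ and $\sum_tZ^i_t/q^i_{t+1}\le\rho T/8$ for all $i$. On this event no alarm is raised.

Finally, $\eta^{-2}$ is a constant multiple of $\rho^{-1/s}$, so (13) is the stated bound. ∎

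## Appendix D: Proof of Lemma 4

Every state leads to a demand state. From there, supplying $K$, receiving demand $K$ and supplying $0$ reaches $B_K$.

Consider a passing attack of depth 6. Almost surely, each reported transition is possible under the action taken. We first claim that, almost surely,
$$Y_r=B_K\ \Longrightarrow\ X_r=B_K\qquad(r\le4).\tag{15}$$
Suppose that $Y_r=B_K$ and $X_r\neq B_K$ with positive probability. There are two cases.

- $X_r=B_e$ with $e<K$. The true successor $D_K$ is possible under both actions $0$ and $1$. The attacker cannot tell these actions apart, but they require different reports.
- $X_r$ is a demand state. Then $X_{r+1}$ is a balance state, while $Y_{r+1}$ has demand $K$. The true successor $X_{r+2}=D_K$ is possible under both actions $1$ and $2$, which again require different reports.

This proves (15). So $X_0=y$ in both cases of the definition of auditability. Unless $y=B_e$ with $e\le0$, the action determines the successor, and therefore $Y_1=X_1$.

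In the remaining case, $X_1=D_{k'}$ and $Y_1=D_k$, where $k$ and $k'$ are both uniform. Suppose that $k>k'$ with positive probability. The continuation $A_1=k'$, $X_3=D_0$, $A_3=0$ has positive conditional probability and gives $X_4=B_0$. But then $Y_2$ is short, $Y_3$ has demand $K$, and $Y_4=B_K$. This contradicts (15). Hence $k\le k'$ almost surely, and equality of the two laws forces $k=k'$. ∎

## Appendix E: Proof of Lemma 5

Define an *ideal process* by running steps 1–4 forever, even after a seeding bit equals 1. It is determined by the $U^i_\tau$, the seeding bits and the controllers' randomization. It makes no reference to the true states.

*The ideal observations have the unattacked law.* Each $w$ is a function of the past observations. We show by induction that, given these observations, the bits $H$ at the start of a round are independent across nodes, with means $w$. This holds initially, and seeding preserves it.

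By step 1, the variables $V$ are then conditionally independent and uniform. They are also independent of the actions taken in the balance states. So step 2 produces demand reports with exactly the network's transition law, and step 3 follows the plant's deterministic rule.

The new observations depend on the variables $V$ only through the demands $k$. Given the new observations, the variables $V$ therefore remain independent. When $k<K$, the variable $(K+1)V/(1-p)$ is uniform on $[k,k+1)$. The event in (5) then has probability $\min\{1,(k+1)v\}=w'$. This completes the induction.

*Comparison with the true states.* Suppose that all seeding bits so far are zero. We claim that at the start of each round:

(i) at every node, the index $e$ of the true balance is at least that of the reported balance;

(ii) a node with $H=1$ is truly short and is reported to be in $B_0$.

Both statements hold initially, and a zero seeding bit preserves them. Note also that $w=1$ forces $H=1$, by (5).

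For the inductive step, let $k'$ be the true demand. It suffices to show that $k'\ge k$, with strict inequality if $H'=1$. If the node is truly short, then $k'=K$. This is enough, because $H'=1$ requires $k<K$.

Otherwise $H=0$ and $w<1$, and the node is not reported short. Let $p'=p_i(X_{2\tau})$. By (i), $p'\ge p$. If some neighbor is saturated, then (ii) gives $p'\ge p+\theta$, and so $1-p'\le(1-\theta)(1-p)$. In either case,
$$(1-w)(1-p')\le(1-v)(1-p).$$
Since $U=V/(1-w)$, it follows that
$$\frac{(K+1)U}{1-p'}\ge\frac1{1-v}\cdot\frac{(K+1)V}{1-p}.$$
Thus $k'\ge k$. If $H'=1$, the right side is at least $k+1$, and so $k'>k$. This proves (i) and (ii).

*Implementation.* The attacker recovers each supply $a$ from the true demand and the true balance that follows it. If he has reported $B_K$, then the true state is $B_K$ by (i), and its successor tells him whether the action was $0$. So he can carry out steps 1–4 under Assumption 3 until a seeding bit equals 1. That event has probability at most $Jw_0$. Outside it, the real and ideal observations coincide. ∎

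## Appendix F: Proof of Theorem 6

We use the following percolation estimate.

**Lemma 8.** Let $M\geq 2$, and let the sites of $\mathbb Z_M\times\{1,2,\dots\}$ be randomly open or closed. Suppose that any $j$ given sites are all closed with probability at most $\omega^{j/2}$, where $\zeta:=6\omega^{1/12}\le1/4$. With probability at least $1-5\zeta$, the following holds simultaneously for all sets $O\subset\mathbb Z_M\times\{0,1,\dots\}$. Suppose that $O$ contains $(0,0)$, and contains every open site $(x,r)$ for which $(x,r-1)$ or $(x-1,r-1)$ is in $O$. Then $O$ contains at least $M/2$ sites of each row $r\in[M,2^M]$.

*Proof:* See Appendix G. ∎

The numbers $w$ are functions of the observations. By Lemma 5, we may study them in an unattacked network.

*Favorable rounds.* Generate the demands of that network from independent uniform variables, as in Section IV-B. Generate each supply by first tossing an independent coin that selects the nominal action with probability $1-\beta$. Call a round *favorable* for a node if its uniform variable lies in $[1/4,1/2)$ and its coin selects the nominal action. These events are independent over nodes and rounds. Each has probability
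$$\pi=(1-\beta)/4\ge G^{-s}.$$

A favorable round ends in $B_0$. If the node was not short at its start, then $p\le1/4$, so $G\le k<8G/3\le K$. In that case (5) gives
$$w'\ge\min\{1,Gv\}.\tag{16}$$

*Starting the attack.* For an integer $L_0\geq1$, put
$$w_0=G^{-L_0},\qquad J=\lceil\pi^{-L_0-1}\log(3/\delta)\rceil .$$
Since $\pi G>1$, we can fix $L_0$ so that $Jw_0\le\delta/3$.

Divide the first $J(L_0+1)$ rounds into $J$ attempts of equal length. The attacker seeds at the start of the second round of each attempt, until some attempt ends with node 1 saturated. Lemma 5 now proves assertion 1.

By (16), an attempt succeeds if all its rounds are favorable for node 1. So the attempts all fail with probability at most $(1-\pi^{L_0+1})^J\le\delta/3$. Otherwise, let $\tau_0$ be the first round after the successful attempt. It takes one of $J$ values, and $J$ depends only on $G$, $\beta$ and $\delta$.

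*Spreading.* Take $C_2\ge4$, so that $b=\lfloor\Delta/4\rfloor\ge\Delta/8$. Divide the ring into $M=\lfloor N/b\rfloor$ arcs, each with between $b$ and $2b$ nodes, and with node 1 in arc $0$. Distinct nodes in the same arc or in adjacent arcs are neighbors. Let $L=\lceil\log_G(1/\theta)\rceil$.

Fix one of the $J$ possible values of $\tau_0$. For $r\ge1$, call $(x,r)$ *open* if arc $x$ contains a node for which all the rounds
$$\tau_0+(r-1)L-1,\ \dots,\ \tau_0+rL-1$$
are favorable. Since $\pi^{L+1}\ge\pi^2\theta^s$, a site is closed with probability at most
$$(1-\pi^{L+1})^b\le\exp(-\pi^2C_2/8)=:\omega .$$
Sites in rows of equal parity are independent. So any $j$ given sites are all closed with probability at most $\omega^{j/2}$. Choose $C_2$ so large that $5J\zeta\le\delta/3$. With probability at least $1-\delta/3$, the conclusion of Lemma 8 then holds for all $J$ values of $\tau_0$ at once.

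For the actual value of $\tau_0$, let $(x,r)\in O$ if arc $x$ contains a saturated node at the start of round $\tau_0+rL$. Then $(0,0)\in O$. Suppose that $(x,r)$ is open and that $(x,r-1)$ or $(x-1,r-1)$ lies in $O$. At the start of round $\tau_0+(r-1)L$, the node that makes $(x,r)$ open is in $B_0$. It is either saturated or has a saturated neighbor, so $v\ge\theta$. By (16), it is saturated $L$ rounds later. Thus $O$ satisfies the hypotheses of Lemma 8.

*Counting false reports.* The three exceptional events have total probability at most $\delta$. Outside them, Lemma 5 shows that at least $M/2$ nodes conceal a shortage at each time $2(\tau_0+rL)$ with $M\le r\le2^M$. If
$$4\big(J(L_0+1)+LM\big)\le T\le2^M,$$
then at least $T/(4L)$ of these times are at most $T$. Since $N/(2b)\le M\le N$, assertion 2 holds with
$$\rho=\frac1{16bL},\qquad c=\frac{\log2}{2b},\qquad C_3=4\big(J(L_0+1)+L\big).$$

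Finally, take any test whose length lies in $[C_3N,e^{cN}]$ and whose false alarm probability is at most $\alpha$. Under the attack, with probability at least $1-\alpha-2\delta$, it raises no alarm while some node has at least $\rho T$ false reports. For $\alpha\le1/4$ and $\delta\le1/8$, this probability exceeds $\alpha$. So the test is not sound. ∎

## Appendix G: Proof of Lemma 8

Call the sites outside $O$ *vacant*. Consider walks with three kinds of moves:

- right, $(x,r)\to(x+1,r)$, with displacement $1$;
- down, $(x,r)\to(x-1,r-1)$, with displacement $-1$;
- up, $(x,r)\to(x,r+1)$, with displacement $0$.

From every vacant site $(x,r)$ there is a walk to $(x+1,r)$, of displacement 1 and within rows $0,\dots,r$, whose right moves all start at closed sites or at vacant sites of row 0. We prove this by induction on $r$. If $r=0$ or the site is closed, use one right move. Otherwise $(x-1,r-1)$ and $(x,r-1)$ are both vacant. Move down, follow the walks of these two sites, and move up.

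Suppose that some row $r\in[M,2^M]$ has fewer than $M/2$ sites in $O$. Go once around this row, using the walks above at vacant sites and a single *free* right move at each site of $O$. The result is a closed walk of displacement $M$. Split it into simple cycles. One of them has positive displacement, which must be a multiple of $M$.

From this cycle we extract a walk of some length $l$, with $h$ right moves, $u$ up moves and $u$ down moves.

- If the cycle avoids row 0, take the whole cycle. Then $h\ge u+M$, so $l\ge M$. There are at most $M2^M$ possible starting sites.
- Otherwise, cut the cycle at its visits to row 0 and lift the columns to $\mathbb Z$. Some piece goes from column $z$ to column $z'$, where $z\le jM<z'$ for an integer $j$. This piece is not a right move in row 0, because $(0,0)\in O$. So it has no right moves in row 0, and $h-u=z'-z\geq1$. Since $0\le jM-z<l$, there are at most $l$ possible starting sites. If the piece contains a free move, it reaches row $r$, and then $h>u\ge r\ge M$.

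In both cases $l=h+2u\le3h$. The right moves start at distinct sites, and at most $h/2$ of them are free. So at least $l/6$ moves start at distinct closed sites.

From a given site there are at most $3^l$ walks of length $l$, and each has $2^l$ subsets of moves. The probability that one of these walks has the property just described is therefore at most $6^l\omega^{l/12}=\zeta^l$. This property does not refer to $O$. Summing over lengths and starting sites bounds the failure probability by
$$M2^M\sum_{l\ge M}\zeta^l+\sum_{l\ge1}l\zeta^l\le\frac{2\zeta}{1-\zeta}+\frac{\zeta}{(1-\zeta)^2}\le5\zeta .\qquad∎$$
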